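\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vlined,ruled]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\pmax}{P_{\max}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bin}{\operatorname{bin}}
\newcommand{\spn}[1]{\langle #1\rangle}

\title{The Population Size of 3-Objective Pareto Optimization\\ for Problems with Chance Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pareto optimization turns a constraint into an objective and pays for this with a larger population. For chance constrained selection from $n$ items, Neumann and Witt bounded the runtime of the 3-objective GSEMO by $O(\pmax n^2)$, where $\pmax$ is the unknown maximum population size of the run. We show that the population size and the runtime are governed by one parameter of the instance, the largest number $d$ of items whose $2^d$ subsets are pairwise incomparable. For arbitrary real means and variances, the unmodified GSEMO finds optimal solutions for all cardinalities and confidence levels in expected time $n^{O(d\log(d+1))}$. For $d$ at most polylogarithmic, the worst-case expected time is $n^{\Theta(d)}$. Hence, on every class of instances closed under deleting items, GSEMO takes polynomial time if and only if the Pareto fronts have polynomial size. A small random perturbation of the means reduces the expected time from exponential in the worst case to $n^{O(\log n)}$. The population bounds hold for every problem with a constant number of linear objectives. They rest on a Sauer--Shelah lemma for subset sums.
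\end{abstract}

\section{Introduction}

Evolutionary multi-objective algorithms can solve a constrained problem by treating the constraint as a further objective. The standard algorithm in the theory of this approach is GSEMO~\cite{LTZ,Giel}, which keeps one solution for each non-dominated objective vector it has seen. As it picks parents uniformly at random, its runtime bounds typically contain the maximum population size $\pmax$ as a factor (see e.g.~\cite{Qian}). The usual estimate for this factor is the size of a largest set of pairwise incomparable solutions~\cite{WD}. Finer results on the population dynamics are available for particular benchmark functions~\cite{DKO}.

The issue is central for problems with chance constraints, where the objectives take real values. Neumann and Witt~\cite{NW3D} studied the selection of items with independent Normally distributed weights, using expected weight, variance and cardinality as three objectives. They proved that GSEMO solves the problem for all cardinalities and confidence levels in expected time $O(\pmax n^2)$, and that $1$-bit flips provide all the progress needed. Later work has changed the algorithm. Sliding window selection replaces $\pmax$ by the maximum population size within one cardinality~\cite{NWSW}. For the bi-objective formulation, selection based on convex hulls together with a limit on the population size gives polynomial time~\cite{NW2D}. It has remained open on which instances selection by dominance alone is efficient. The usual estimate does not decide this, as an instance can have $2^{n/4}$ pairwise incomparable solutions and only $n+1$ Pareto optimal ones.

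We answer this question in terms of the \emph{conflict dimension} $d$, the largest number of items whose subsets are pairwise incomparable. Our main result bounds the expected population size and the expected runtime by $n^{O(d)}$ if $d$ is at most polylogarithmic, and by $n^{O(d\log(d+1))}$ in general. These bounds do not depend on the size or precision of the weights, and the first is optimal up to the constant in the exponent. A dichotomy follows for classes of instances that are closed under deleting items. Either the Pareto fronts and the expected runtime are both polynomial, or both are $\Omega(2^n)$ in the worst case.

The proof shows that mutations of several bits, although not needed for progress, keep the population small. Neumann and Witt proposed this mechanism as a possible explanation of their experiments, in which standard bit mutation tended to give smaller populations than $1$-bit flips~\cite[Section~6]{NW3D}. We prove that it operates on every problem with linear objectives. The search space splits into few classes, and each solution has a short mutation that dominates its entire class.

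Our second contribution is a smoothed runtime analysis. Randomly perturbed linear objectives have Pareto fronts of polynomial expected size~\cite{BV,BR}. These results require the set of solutions to be fixed independently of the perturbation, which is an obstacle even for the bi-objective version of Dijkstra's algorithm~\cite[Section~1.2]{Roeglin}. They do not apply to GSEMO, whose search points depend on the weights. The conflict dimension does not depend on the run, and we show that it is $O(\log n)$ with high probability. This gives expected time $n^{O(\log n)}$. We know of no earlier subexponential bound for GSEMO in this model.

The paper is organized as follows. Section~\ref{sec:prelim} states the problems and the tools that we cite. Section~\ref{sec:3D} describes the algorithm and the conflict dimension. Section~\ref{sec:shatter} constructs the partition of the search space, from which Section~\ref{sec:upper} derives the upper bounds. Section~\ref{sec:lower} gives the lower bounds and the dichotomy, and Section~\ref{sec:smooth} treats perturbed instances.

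\section{Preliminaries}
\label{sec:prelim}

Logarithms are to base $2$, and we assume $n\ge4$ in all upper bounds. We identify $x\in\{0,1\}^n$ with a subset of $[n]=\{1,\dots,n\}$, and write $a(u)=\sum_i a_iu_i$ for $a,u\in\mathbb{R}^n$. A vector in $S^D$, where $D\subseteq[n]$, is extended by zeros outside $D$. We break ties using $\bin(x)=\sum_i2^ix_i$.

An instance consists of $n$ items with independent weights $w_i\sim N(\mu_i,\sigma_i^2)$, where $\mu_i,\sigma_i^2\ge1$ are arbitrary reals. The weight $w(x)$ has mean $\mu(x)$ and variance $v(x)=\sum_i\sigma_i^2x_i$. For $\alpha\in[1/2,1)$, the two problems analyzed in~\cite{NW3D} are
\begin{align}
&\min W &&\text{subject to}\quad \Pr(w(x)\le W)\ge\alpha \text{ and } |x|_1\ge k,\label{eq:p1}\\
&\max |x|_1 &&\text{subject to}\quad \Pr(w(x)\le B)\ge\alpha.\label{eq:p2}
\end{align}
The $\alpha$-quantile of $w(x)$ is $\hat w_\alpha(x)=\mu(x)+K_\alpha\sqrt{v(x)}$, where $K_\alpha\ge0$ is the $\alpha$-quantile of the standard Normal distribution. We call a population \emph{complete} if, for every $k\in\{0,\dots,n\}$ and $\alpha\in[1/2,1)$, it contains a minimizer of $\hat w_\alpha$ among the solutions with exactly $k$ items. A complete population contains optimal solutions of \eqref{eq:p1} and \eqref{eq:p2} for all $k$, $\alpha$ and $B\ge0$.

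A family $\cF\subseteq\{0,1\}^n$ \emph{shatters} $D\subseteq[n]$ if every subset of $D$ equals $x\cap D$ for some $x\in\cF$. We use three standard results.
\begin{itemize}
\item \emph{Sauer--Shelah lemma}~\cite{Sauer,Shelah}. If $\cF$ shatters no set of size $d+1$, then $|\cF|\le\sum_{i\le d}\binom ni\le(n+1)^d$.
\item \emph{Shearer's inequality}~\cite{CGFS}. If each element of $U$ lies in at least $r$ of the sets $A_1,\dots,A_m$, then every family $\mathcal R$ of subsets of $U$ satisfies $|\mathcal R|^r\le\prod_j|\{x\cap A_j: x\in\mathcal R\}|$.
\item \emph{Additive drift}~\cite{HY}. Let $(\Psi_t)$ be a bounded non-negative process that, given the past, decreases by at least $1$ in expectation in each step before a stopping time $\tau$. Then $\E[\tau]\le\E[\Psi_0]$.
\end{itemize}

\section{3-Objective Pareto Optimization and the Conflict Dimension}
\label{sec:3D}

\subsection{Formulation and Algorithm}

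We consider objective vectors $f=(f_1,\dots,f_q)$ whose components are linear functions to be minimized. The formulation of~\cite{NW3D} is
\[
f_{3D}(x)=(\mu(x),\,v(x),\,-|x|_1).
\]
A solution $x$ \emph{dominates} $y$, written $x\succeq y$, if $f(x)\le f(y)$ in every component. We write $x\succ y$ if in addition $f(x)\ne f(y)$. Two solutions are \emph{incomparable} if neither dominates the other.

GSEMO is shown in Algorithm~\ref{alg}. We denote its population after $t$ iterations by $P_t$. For $f=f_{3D}$, we denote by $T$ the number of fitness evaluations until the population is complete. Note that $\pmax\le T$.

\begin{algorithm}[h]
Sample $x\in\{0,1\}^n$ uniformly and set $P\leftarrow\{x\}$\;
\Repeat{stop}{
Pick $x\in P$ uniformly at random\;
Obtain $y$ from $x$ by flipping each bit independently with probability $1/n$\;
\If{no $z\in P$ satisfies $z\succ y$}{$P\leftarrow\{z\in P: y\not\succeq z\}\cup\{y\}$\;}
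}
\caption{GSEMO}\label{alg}
\end{algorithm}

\subsection{Conflict Dimension}

\begin{definition}[Conflict dimension]
A set $D\subseteq[n]$ is \emph{conflicting} if its $2^{|D|}$ subsets are pairwise incomparable. Equivalently, no nonzero $u\in\{-1,0,1\}^D$ satisfies $f(u)\le0$. The \emph{conflict dimension} $d$ of $f$ is the largest size of a conflicting set.
\end{definition}

Subsets of conflicting sets are conflicting, and $d\ge1$ holds for $f_{3D}$. We state our upper bounds in terms of
\[
d^*=(d+1)\left(1+\frac{\log(d+1)}{\log\log n}\right).
\]
For $d\ge1$ we have $d^*=O(d\log(d+1))$, and $d^*=O(d)$ if $d\le(\log n)^{O(1)}$.

A \emph{sub-instance} is obtained by deleting items. The following lemma relates $d$ to the largest number $F^*$ of Pareto optimal objective vectors of a sub-instance.

\begin{lemma}\label{lem:front}
We have $2^d\le F^*\le(n+1)^d$.
\end{lemma}

\begin{proof}
A conflicting set of size $d$ gives the lower bound. For the upper bound, fix a sub-instance and represent each Pareto optimal objective vector by its solution of smallest $\bin$-value. Suppose that the representatives shatter a set $D$ of size $d+1$. There is a nonzero $u\in\{-1,0,1\}^D$ with $f(u)\le0$. If $f(u)=0$, we choose its sign such that $\bin(u)<0$. Some representative $x$ satisfies $x+u\in\{0,1\}^n$, which contradicts the choice of $x$. The Sauer--Shelah lemma gives the claim.
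\end{proof}

Sets of incomparable solutions can be far larger than $F^*$. For $j=1,\dots,n/4$, take a block of four items with means $10^j\cdot(1,2,3,5)$ and variances $10^j\cdot(1,3,4,5)$. Means and variances order the items in the same way, so $d=1$ and the Pareto front has $n+1$ points. Now choose in each block either the two outer or the two inner items. The resulting $2^{n/4}$ solutions agree in $\mu+v$ and differ in $\mu$, so they are pairwise incomparable. A useful bound on the population size must therefore use the dynamics of the algorithm.

\section{Analysis Based on Shattered Sets}
\label{sec:shatter}

The proof of Lemma~\ref{lem:front} counts solutions that cannot be improved. Members of the population may admit improvements, and exponentially many solutions may admit only tiny ones. We therefore count objective values, at a resolution given by the best available improvement. This requires the following extension of the Sauer--Shelah lemma.

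\begin{theorem}[Sauer--Shelah lemma for subset sums]\label{thm:sums}
Let $a\in\mathbb R^n$, $\gamma\ge0$ and $\cF\subseteq\{0,1\}^n$. Suppose that for every set $D$ of size $d+1$ shattered by $\cF$ there is a nonzero $u\in\{-1,0,1\}^D$ with $|a(u)|\le\gamma$. Then $\{a(x):x\in\cF\}$ can be covered by $n^{O(d^*)}$ closed intervals of length $\gamma$. The implied constant is absolute.
\end{theorem}

If there are too many values, we build a decision tree whose paths query items with few additive relations, and then count its leaves in two ways. The second count refines Pajor's proof of the Sauer--Shelah lemma~\cite{Pajor}; see~\cite{AHHM} for a related use of that proof. Claim~1 below adapts a counting argument of Lev and Yuster~\cite{LY}. Claim~3 is a known sumset inequality~\cite{GMR,MMT}, whose short proof we include.

\begin{proof}
If $\gamma=0$, we replace it by a positive number smaller than all gaps between distinct values $a(x)$. After scaling we may therefore assume $\gamma=1$. Let $b_i=\lfloor a_i\rfloor$, so that $0\le a(x)-b(x)\le n$ for all $x$. If $b$ takes $N$ values on $\cF$, then $nN$ unit intervals suffice. Passing to a subfamily, we assume that $b$ is injective on $\cF$ and $|\cF|=N$. Set
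\[
\ell=\log(2n),\qquad m=2\lceil n\ell\rceil,\qquad H=20d^*\ell ,
\]
and note that $2n\ell\le m\le3n\ell$. We assume $\log N\ge7H+7\ell$ and derive a contradiction.

\medskip\noindent\emph{Additive estimates.}
For an integer $r\ge1$, call $J\subseteq[n]$ \emph{$r$-free} if $|a(u)|>1$ for all nonzero $u\in\{-r,\dots,r\}^J$. Subsets of $r$-free sets are $r$-free. By hypothesis, every $1$-free set shattered by $\cF$ has size at most $d$. For $D\subseteq[n]$, define
\[
\spn D=\{i\in[n]: |a_i-a(u)|\le1\text{ for some }u\in\{-1,0,1\}^D\}.
\]
This set grows with $D$. If $D$ is $1$-free and $D\cup\{i\}$ is not, then $i\in\spn D$.

Let $L$ be the largest integer with $L!\le n$. Then $2\le L\le n$, and $n<(L+1)!\le2^{(L+1)^2}$ gives $\log(L+1)\ge\frac12\log\log n$. For an $L$-free set $J$, let $J^+$ be the set of all $i\notin J$ for which $J\cup\{i\}$ is not $L$-free. Finally, let $\Sigma(A)=\{b(x):x\subseteq A\}$ for $A\subseteq[n]$.

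\smallskip\noindent\textbf{Claim 1.} \emph{If $|D|\le d$ and $J\subseteq\spn D$ is $L$-free, then $|J|\le6d^*$.}

Let $p=|J|$ and $\kappa=p/(d+1)$. We may assume $\kappa\ge1$. The $(L+1)^p$ numbers $a(z)$ with $z\in\{0,\dots,L\}^J$ are pairwise more than $1$ apart. Each is within $pL$ of $a(u)$ for some $u\in\{-pL,\dots,pL\}^D$. Hence
\[
(L+1)^p\le(2pL+1)^{d+1}\le(2p(L+1))^{d+1}.
\]
Taking logarithms gives
\[
\kappa\le1+\frac{1+\log\kappa+\log(d+1)}{\log(L+1)}\le2+\log\kappa+\frac{2\log(d+1)}{\log\log n}.
\]
As $\log\kappa\le1+\kappa/2$, we get $\kappa\le6+4\log(d+1)/\log\log n$, which proves the claim.

\smallskip\noindent\textbf{Claim 2.} \emph{If $J$ is $L$-free, then $\log|\Sigma(J^+)|\le3\ell(|J|+1)$.}

For $i\in J^+$ there is $u\in\{-L,\dots,L\}^{J\cup\{i\}}$ with $|a(u)|\le1$ and $u_i\ne0$. Dividing by $u_i$ shows that $a_i$ is within $1$ of $a(u')/L!$ for some $u'\in\mathbb Z^J$ with $\|u'\|_\infty\le L\cdot L!\le n^2$. Thus, for each $x\subseteq J^+$, the integer $b(x)$ is within $2n$ of $a(u'')/L!$ for some $u''\in\mathbb Z^J$ with $\|u''\|_\infty\le n^3$. This leaves at most $(4n+1)(2n^3+1)^{|J|}\le(2n)^{3(|J|+1)}$ values.

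\smallskip\noindent\textbf{Claim 3.} \emph{If each element of $U$ lies in at least $m/2$ of the sets $A_1,\dots,A_m$, then $|\Sigma(U)|^{m/2}\le\prod_j|\Sigma(A_j)|$.}

Represent each value in $\Sigma(U)$ by the subset of $U$ of smallest $\bin$-value that attains it. Let $x$ and $y$ be representatives with $b(x\cap A_j)=b(y\cap A_j)$. If $\bin(y\cap A_j)<\bin(x\cap A_j)$, then $(x\setminus A_j)\cup(y\cap A_j)$ contradicts the choice of $x$. By symmetry, $x\cap A_j=y\cap A_j$. So the representatives have at most $|\Sigma(A_j)|$ different intersections with $A_j$, and Shearer's inequality applies.

\medskip\noindent\emph{Construction of the tree.}
Each node carries a nonempty family $\cG\subseteq\cF$ and has \emph{depth} $h=\log(N/|\cG|)$. It also carries $L$-free sets $J_1,\dots,J_m$, which consist of items queried above the node and satisfy
\begin{equation}\label{eq:load}
\sum_j|J_j|\le2nh.
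\end{equation}
The root carries $\cF$ and $m$ empty sets. A node is a leaf if and only if $h\ge H$.

Consider a node with $h<H$. Let $U$ be the set of items $i$ for which each of $x_i=0$ and $x_i=1$ holds for at least $|\cG|/(2n)$ members of $\cG$. At least half of the members take the majority value at every item outside $U$. Since $b$ is injective, this implies $|\cG|\le2|\Sigma(U)|$. Suppose that every item of $U$ lies in at least $m/2$ of the sets $J_j^+$. Then Claims~2 and~3 and \eqref{eq:load} give
\[
\log|\Sigma(U)|\le\frac{6\ell}{m}\sum_j(|J_j|+1)\le6h+6\ell .
\]
It follows that $\log N=h+\log|\cG|\le7h+6\ell+1<7H+7\ell$, contrary to our assumption.

Hence some $i\in U$ lies in fewer than $m/2$ of the sets $J_j^+$. Previously queried items are constant on $\cG$, so $i$ belongs to no $J_j$. Thus $J_j\cup\{i\}$ is $L$-free for more than $m/2$ indices $j$. We query $i$. For $\beta\in\{0,1\}$, the child $\beta$ carries $\cG_\beta=\{x\in\cG:x_i=\beta\}$, and the edge to it has label $i$ and length
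\[
\omega_\beta=\log(|\cG|/|\cG_\beta|)\in[1/(2n),\,\ell].
\]
In this child, we add $i$ to $\lceil n\omega_\beta\rceil\le m/2$ of the sets $J_j$ that remain $L$-free under the addition. Since $\lceil n\omega_\beta\rceil\le2n\omega_\beta$, condition \eqref{eq:load} is preserved.

No item is queried twice on a path, so the tree is finite. Its leaves partition $\cF$ into families of size at most $N2^{-H}$. Therefore it has at least $2^H$ leaves.

For a node $\nu$ and a set $D$, let $\delta_\nu(D)$ be the maximum, over all paths from $\nu$ down to a leaf, of the total length of the edges with labels in $\spn D$. An edge of length $\omega$ puts its label into at least $n\omega$ of the sets $J_j$. Applying Claim~1 to the sets $J_j\cap\spn D$ at the end of a path, we obtain
\begin{equation}\label{eq:path}
\delta_{\mathrm{root}}(D)\le6d^*m/n\le18d^*\ell\qquad\text{whenever }|D|\le d.
\end{equation}

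\medskip\noindent\emph{Counting the leaves.}
For each node $\nu$ and each $1$-free set $D$, we define an integer $g_\nu(D)\ge0$ such that
\begin{itemize}
\item[(a)] $\sum_Dg_\nu(D)$ is the number of leaves in the subtree of $\nu$,
\item[(b)] $g_\nu(D)>0$ only if the family at $\nu$ shatters $D$, and
\item[(c)] $g_\nu(D)\le2^{\delta_\nu(D)}$.
\end{itemize}
At a leaf, we set $g_\nu(\emptyset)=1$ and all other values to $0$. Now let $\nu$ query $i$, and let $g_0,g_1$ be the functions of its children. By (b), they vanish on sets containing $i$. Let $D$ be $1$-free with $i\notin D$.

If $D\cup\{i\}$ is $1$-free, we set
\[
g_\nu(D)=\max\{g_0(D),g_1(D)\},\qquad g_\nu(D\cup\{i\})=\min\{g_0(D),g_1(D)\}.
\]
Both values are at most $2^{\delta_\nu(D)}\le2^{\delta_\nu(D\cup\{i\})}$. Otherwise, we set $g_\nu(D)=g_0(D)+g_1(D)$. In this case $i\in\spn D$, so $g_\beta(D)\le2^{\delta_\nu(D)-\omega_\beta}$, and (c) follows from $2^{-\omega_0}+2^{-\omega_1}=1$. Both cases preserve the sum in (a). Property (b) holds because $\cG$ shatters every set shattered by a child, and it shatters $D\cup\{i\}$ if both children shatter $D$.

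By (b), only sets of size at most $d$ contribute at the root. By (a), (c) and \eqref{eq:path}, the tree has at most $(n+1)^d\,2^{18d^*\ell}\le2^{19d^*\ell}<2^H$ leaves. This is the desired contradiction.
\end{proof}

We now apply Theorem~\ref{thm:sums} to each objective in turn.

\begin{theorem}\label{thm:partition}
Let $f$ consist of $q$ linear objectives and have conflict dimension $d$. Then $\{0,1\}^n$ can be partitioned into $n^{O(qd^*)}$ classes with the following property. For every $x$, some solution within Hamming distance $q(d+1)$ of $x$ dominates all members of the class of $x$.
\end{theorem}

\begin{proof}
A \emph{move} at $x$ is a vector $u\in\{-1,0,1\}^n$ with at most $d+1$ nonzero entries such that $x+u\in\{0,1\}^n$ and $f(u)\le0$. The zero vector is a move. For $j=1,\dots,q$, let $u^j(x)$ minimize $f_j$ among the moves at $x$ whose supports are disjoint from those of $u^1(x),\dots,u^{j-1}(x)$. Group the solutions by the tuple $(u^1(x),\dots,u^q(x))$. There are at most $(2n+1)^{q(d+1)}$ groups.

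Fix a group $\cF$ with tuple $(u^1,\dots,u^q)$, and let $\gamma_j=-f_j(u^j)\ge0$. Suppose that $\cF$ shatters a set $D$ of size $d+1$. All members of $\cF$ agree on the supports of $u^1,\dots,u^q$, so $D$ avoids these supports. As $D$ is not conflicting, there is a nonzero $u\in\{-1,0,1\}^D$ with $f(u)\le0$. As $D$ is shattered, $u$ is a move at some $x\in\cF$. It was a candidate in the choice of each $u^j(x)$, and so $-\gamma_j\le f_j(u)\le0$ for all $j$.

By Theorem~\ref{thm:sums}, the values of $f_j$ on $\cF$ are covered by $n^{O(d^*)}$ intervals of length $\gamma_j$. For each $j$, assign to each $x\in\cF$ one of these intervals containing $f_j(x)$. The members of $\cF$ with the same $q$ intervals form a class. This gives $n^{O(qd^*)}$ classes in total.

For $x\in\cF$, let $y=x+u^1+\dots+u^q$. The supports are disjoint, so $y$ is a solution within distance $q(d+1)$ of $x$. Every $z$ in the class of $x$ satisfies $f_j(y)\le f_j(x)-\gamma_j\le f_j(z)$ for all $j$.
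\end{proof}

\section{Upper Bounds Based on Multi-Bit Flips}
\label{sec:upper}

An iteration adds at most one solution to the population, while a mutation from Theorem~\ref{thm:partition} removes a whole class. For large populations the second effect prevails.

\begin{theorem}\label{thm:pop}
Let $f$ consist of $q$ linear objectives and have conflict dimension $d$. There is a number $M$ with $1\le M\le n^{O(qd^*)}$ such that GSEMO satisfies
\begin{equation}\label{eq:drift}
\E\bigl[\,|P_{t+1}|\bigm|P_t\bigr]\le|P_t|+1-|P_t|/M
\end{equation}
for all $t$. In particular, $\E[|P_t|]\le M$ at all times.
\end{theorem}

\begin{proof}
Let $G$ be the number of classes in Theorem~\ref{thm:partition}, and let $s_1,\dots,s_G$ be the numbers of members of $P_t$ in them. A parent $x$ produces the solution $y$ given by that theorem with probability at least $p=n^{-q(d+1)}/4$. No member $z$ satisfies $z\succ y$, since this would imply $z\succ x$. So $y$ is accepted, and all previous members of the class of $x$ are removed. The expected number of removed solutions is therefore at least
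\[
\sum_{i=1}^G\frac{s_i}{|P_t|}\,p\,s_i\ge\frac{p\,|P_t|}{G}
\]
by the Cauchy--Schwarz inequality. This is \eqref{eq:drift} with $M=G/p$. The last statement follows by induction from $|P_0|=1$.
\end{proof}

Theorem~\ref{thm:pop} covers, for example, the 3-objective formulation of the chance constrained knapsack problem with arbitrary profits. Its proof also applies if GSEMO runs on any objective vector $f'$ for which $f(y)\le f(z)$ implies $f'(y)\le f'(z)$. With $f=f_{3D}$, this includes the bi-objective penalty formulation of~\cite{NW2D}.

We now combine \eqref{eq:drift} with the argument of Neumann and Witt~\cite{NW3D} that $1$-bit flips connect the required solutions, which in turn builds on~\cite{Ishii}.

\begin{theorem}\label{thm:main}
On every instance for which $f_{3D}$ has conflict dimension $d$, GSEMO computes optimal solutions of \eqref{eq:p1} and \eqref{eq:p2} for all $k$, $B\ge0$ and $\alpha\in[1/2,1)$ in expected time
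\[
\E[T]\le n^{O(d^*)}.
\]
This is $n^{O(d)}$ if $d\le(\log n)^{O(1)}$, and $n^{O(d\log(d+1))}$ in general.
\end{theorem}

\begin{proof}
For $\lambda\in(0,1)$, give item $i$ the positive cost $\lambda\mu_i+(1-\lambda)\sigma_i^2$. Call a solution \emph{$(\lambda,k)$-optimal} if it consists of $k$ cheapest items. Two items with different parameters have equal cost for at most one $\lambda$. These values cut $(0,1)$ into at most $\binom n2+1$ open intervals, on each of which the order of the items is constant. Let $\Lambda$ contain one value from each interval.

Fix $k$ and $\alpha$. As $\hat w_\alpha$ is concave and non-decreasing in $(\mu,v)$, its minimum over the polyhedron
\[
\operatorname{conv}\{(\mu(x),v(x)):|x|_1=k\}+\mathbb R_{\ge0}^2
\]
is attained at a vertex. This vertex is the unique minimizer of $\lambda\mu+(1-\lambda)v$ for a nonempty open set of $\lambda\in(0,1)$, and hence for some $\lambda\in\Lambda$. So a population is complete if it contains a $(\lambda,k)$-optimal solution for all $\lambda\in\Lambda$ and all $k$.

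Call a pair $(\lambda,k)$ with $\lambda\in\Lambda$ and $k<n$ \emph{missing} if $P_t$ contains no $(\lambda,k)$-optimal solution. Let $R_t$ be the number of missing pairs plus $n-\max_{x\in P_t}|x|_1$. Then $R_t\le n^3$, and $P_t$ is complete if $R_t=0$. Since costs are positive, a solution that dominates a $(\lambda,k)$-optimal solution is itself $(\lambda,k)$-optimal. The largest cardinality in the population cannot decrease either. Hence $R_t$ never increases.

If $R_t>0$, some $1$-bit flip decreases it. If $1^n\notin P_t$, we add an item to a member of largest cardinality. Otherwise, we take a missing pair $(\lambda,k)$ with $k$ maximal and delete a most expensive item from a $(\lambda,k+1)$-optimal member. In both cases no member dominates the offspring, so it is accepted. Thus $R_t$ decreases with probability at least $1/(en|P_t|)$.

Let $\Psi_t=enMR_t+|P_t|$, with $M$ from Theorem~\ref{thm:pop}. While $R_t>0$, we have
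\[
\E[\Psi_{t+1}-\Psi_t\mid P_t]\le-\frac{M}{|P_t|}+1-\frac{|P_t|}{M}\le-1 .
\]
Additive drift gives $\E[T]\le en^4M+2$.
\end{proof}

By Lemma~\ref{lem:front}, we always have $\E[T]\le(F^*)^{O(\log^2n)}$. The runtime is thus quasi-polynomial in $n$ and the sizes of the Pareto fronts of the sub-instances. Such fronts also govern the dynamic program of Nemhauser and Ullmann~\cite{NU}, which constructs them explicitly.

\section{Lower Bounds}
\label{sec:lower}

We now show that the exponent has to grow linearly with $d$. The proof of the second statement compares the probabilities of two competing events, so that the population size cancels. A related comparison is used in~\cite{DKO}.

\begin{theorem}\label{thm:lower}
Consider GSEMO on $f_{3D}$.
\begin{itemize}
\item[(i)] Every instance with $d=n$ has $\E[T]\ge2^{n-1}$.
\item[(ii)] For all $1\le d\le n$, there is an instance with $n$ items, conflict dimension $d$ and
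$\E[T]\ge\frac14\bigl(n/(50d^3)\bigr)^d$.
\end{itemize}
In particular, for $d\le(\log n)^{O(1)}$ the worst-case expected time on instances of conflict dimension $d$ is $n^{\Theta(d)}$.
\end{theorem}

\begin{proof}
A complete population contains $0^n$, and we bound the time to find this solution.

(i) All solutions are pairwise incomparable, so the population consists of all solutions evaluated so far. The distribution of the run is then invariant under adding a fixed bit string modulo $2$. Hence each evaluated solution is uniformly distributed, and $\Pr(T\le t)\le t2^{-n}$. Summing $\Pr(T>t)$ over $0\le t<2^n$ gives the claim.

(ii) Divide the items into $d$ types of sizes $n_j\ge\lfloor n/d\rfloor$. Items of type $j\in[d]$ have mean $(n+1)^j$ and variance $(n+1)^{d+1}-(n+1)^j$. The \emph{profile} of a solution lists its numbers of items of each type. Since $\mu(x)+v(x)=(n+1)^{d+1}|x|_1$, the relation $x\succeq y$ forces $\mu(x)=\mu(y)$. Hence two solutions are comparable if and only if they have the same profile. The conflicting sets are those with at most one item per type, so the conflict dimension is $d$. The population holds exactly one solution for each profile seen so far.

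We may assume $n\ge50d^3$, as the bound is trivial otherwise. With probability at least $1/2$, the initial profile $z$ is nonzero. Fix such a $z$ and let $\rho=\lfloor n/(50d^3)\rfloor$. Direct coordinate $j$ upwards if $z_j\le n_j/2$, and downwards otherwise. Let $Z$ be the set of the $(\rho+1)^d$ profiles obtained by moving each coordinate of $z$ by at most $\rho$ in its direction. Then $0\notin Z$. For a solution with profile in $Z$ and any $j$, at least $n_j/2-\rho\ge n/(4d)$ different $1$-bit flips move coordinate $j$ in its direction.

Fix $z'\in Z$ and a path of at most $d\rho$ such steps from $z$ to $z'$. As long as neither $z'$ nor $0$ has been seen, an iteration advances the furthest seen profile on this path with probability at least $1/(4ed|P_t|)$. It produces $0^n$ with probability at most
\[
\frac1{|P_t|}\sum_{x\in P_t}n^{-|x|_1}\le\frac{(1-1/n)^{-d}-1}{|P_t|}\le\frac{2d}{n|P_t|},
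\]
where the first inequality sums over all nonzero profiles. So $0^n$ appears before the next advance with probability at most $8ed^2/n$. By a union bound, it appears before $z'$ with probability at most $8ed^3\rho/n<1/2$. In expectation, at least $|Z|/2$ profiles are therefore evaluated before $0^n$.
\end{proof}

The argument for (i) also applies to the optimum for any single $k$ and $\alpha=1/2$, which is unique if $d=n$. Combining the upper and lower bounds gives the following dichotomy.

\begin{corollary}\label{cor:dich}
Let $\mathcal C$ be a class of instances that is closed under deleting items. Exactly one of the following holds.
\begin{itemize}
\item[(i)] The size of the Pareto front and $\E[T]$ are both bounded on $\mathcal C$ by a polynomial in $n$.
\item[(ii)] For every $n$, some instance in $\mathcal C$ with $n$ items has $2^n$ Pareto optimal objective vectors and $\E[T]\ge2^{n-1}$.
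\end{itemize}
\end{corollary}

\begin{proof}
If the conflict dimension is bounded on $\mathcal C$, then Lemma~\ref{lem:front} and Theorem~\ref{thm:main} give (i). Otherwise there are conflicting sets of every size. They form instances in $\mathcal C$, and Theorem~\ref{thm:lower} gives (ii).
\end{proof}

\section{Smoothed Analysis}
\label{sec:smooth}

We finally show that small random perturbations destroy all large conflicting sets. Let $q$ be constant and $\phi\ge1$. We call $f$ \emph{$\phi$-smoothed} if $f_1$ is an arbitrary fixed linear function and each other objective is of one of two kinds:
\begin{itemize}
\item its coefficients are random variables in $[-2,2]$ with densities bounded by $\phi$, or
\item its coefficients are fixed integers of absolute value at most $\phi$.
\end{itemize}
All random coefficients are independent. This follows the model of~\cite{BV,BR}. For $f_{3D}$, an adversary may fix the variances exactly and choose for each $\mu_i$ an interval of length $1/\phi$ in $[1,2]$ from which it is drawn uniformly. The roles of means and variances may also be exchanged.

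Large incomparable sets exist in this model too. Let all $\mu_i$ and $\sigma_i^2$ be uniform in $[1,2]$. By the Erd\H{o}s--Szekeres theorem~\cite{ES}, the solutions of cardinality $\lfloor n/2\rfloor$ include $\binom{n}{\lfloor n/2\rfloor}^{1/2}$ that are pairwise comparable or pairwise incomparable. Replacing each $\sigma_i^2$ by $3-\sigma_i^2$ exchanges the two cases, so the second has probability at least $1/2$.

The following lemma finds comparable solutions one objective at a time.

\begin{lemma}\label{lem:chain}
Let $g$ be an objective of one of the two kinds above, let $s\ge1$ be an integer, and let $h=2^s$. Fix a sequence of $h^6$ distinct subsets of a set of $t$ items. With probability at least $1-(256\,t\phi/h)^s$, it has a subsequence of length $h$ along which $g$ is non-decreasing.
\end{lemma}

\begin{proof}
We may assume $h\ge256\,t\phi$. An integer objective takes at most $t\phi+1$ values on the sequence, so one of them occurs $h$ times.

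Let $g$ be random, and suppose that there is no such subsequence. Label each term by the length of the longest non-decreasing subsequence ending there. This partitions the sequence into fewer than $h$ decreasing subsequences, and along each of them $g$ drops by at most $2t$ in total. Cut the original sequence into $h^4$ blocks of $h^2$ consecutive terms. By averaging, there is a block within which every one of the decreasing subsequences drops by at most $\varepsilon=2t/h^3$. One of them has at least $h=2^s$ terms in this block. An affine subspace of dimension $r$ contains at most $2^r$ points of $\{0,1\}^t$. So the block contains $s+1$ affinely independent points whose $g$-values differ by at most $\varepsilon$.

Fix any $s+1$ affinely independent points of $\{0,1\}^t$. Their $s$ differences from the first point form an integer matrix with an $s\times s$ minor of absolute value at least $1$. Conditioned on the coefficients of $g$ outside the columns of this minor, the $s$ differences of $g$-values have joint density at most $\phi^s$. They all lie in $[-\varepsilon,\varepsilon]$ with probability at most $(2\varepsilon\phi)^s$. A union bound over blocks and tuples bounds the failure probability by
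\[
h^4(h^2)^{s+1}(2\varepsilon\phi)^s=h^6(4t\phi/h)^s=(256\,t\phi/h)^s.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:smooth}
Let $f$ be $\phi$-smoothed with $\phi\le n^{O(1)}$. Then GSEMO satisfies $\E[|P_t|]\le n^{O(\log n)}$ for all $t$. For $f=f_{3D}$, it computes a complete population in expected time $n^{O(\log n)}$. The expectations are over both the instance and the run.
\end{theorem}

\begin{proof}
Let $c=6^{q-1}$, and let $s\ge2\log(256\,n^{c+1}\phi)$ be an integer with $cs\le n$. Fix a set $D$ of $cs$ items and sort its $2^{cs}$ subsets by $f_1$. Apply Lemma~\ref{lem:chain} to $f_2,\dots,f_q$ in turn, with the parameters $cs/6,cs/36,\dots,s$. Each application uses the subsequence found by the previous one, which is independent of the current objective. If all applications succeed, then $D$ has $2^s\ge2$ pairwise comparable subsets and is not conflicting. Each application fails with probability at most $(256\,n\phi2^{-s})^s$. A union bound over the at most $n^{cs}$ sets $D$ gives
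\[
\Pr(d\ge cs)\le q\,(256\,n^{c+1}\phi\,2^{-s})^s\le q\,2^{-s^2/2}.
\]
This also holds trivially if $cs>n$.

Write the bounds of Theorems~\ref{thm:pop} and~\ref{thm:main} as $2^{\psi(d)}$, where $\psi(d)=Cd^*\log n$ for a constant $C$. For $s\ge\log n$ we have
\[
\psi(c(s+1))=O\!\left(s\log s\cdot\frac{\log n}{\log\log n}\right).
\]
Let $s_1=\lceil C'\log n\rceil$ for a sufficiently large constant $C'$. For all $s\ge s_1$, this expression is at most $s^2/4$ and the tail bound above applies. As $\psi$ is increasing,
\[
\E\bigl[2^{\psi(d)}\bigr]\le2^{\psi(cs_1)}+q\sum_{s\ge s_1}2^{-s^2/4}=n^{O(\log n)}.\qedhere
\]
\end{proof}

\section{Conclusions}

We have bounded the population size of GSEMO for arbitrary linear objectives in terms of their conflict dimension. For the 3-objective formulation of chance constrained selection, this removes $\pmax$ from the runtime bound and determines the worst-case exponent up to a constant factor when $d$ is at most polylogarithmic. It also identifies exactly the classes closed under deleting items on which GSEMO is efficient, and it gives a quasi-polynomial smoothed runtime.

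Several questions remain open. We do not know whether $n^{O(d)}$ holds for all $d$, or whether the smoothed runtime is polynomial. Our upper bounds need mutations of several bits, so they do not cover the variant that uses only $1$-bit flips. They also need linear objectives, so they do not cover the dominating set formulation in the experiments of~\cite{NW3D}.

\end{document}
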